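# Gradient Descent Trains Deep Max-Plus-Min Networks to the Same Function as Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morphological neural networks replace sums of products by maxima and minima of sums. Several are universal approximators, but their gradients are sparse, and there has been no proof that gradient descent can train a deep one. We give such a proof for the Max-Plus-Min (MPM) network of Fotopoulos and Maragos under an explicit random initialization, and we identify the function it learns. As the width and then the depth grow, the training error converges to zero at a linear rate, and the trained network has the same limiting law as a trained deep ReLU network. The two share a Gaussian process and a tangent kernel, both in closed form. With a large output gain, networks of polynomial size follow the same kernel, and gradient descent learns every continuous function. In that regime MPM networks learn linear functions from polynomially many samples, whereas wide min-max-plus networks need exponentially many samples or layers.

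## 1 Introduction

Morphological networks are built from dilations and erosions, the linear maps of max-plus and min-plus algebra. They offer a test of how much of deep learning depends on ordinary arithmetic.

Fotopoulos and Maragos (2025) showed that compositions of dilations and erosions have very restricted gradients. They introduced the MPM network, whose units add a dilation to an erosion with the same weights and rescale the result, and proved that it is a first-order universal approximator. They argue that this makes its gradients informative, unlike those of the min-max-plus networks of Luo and Fan (2021). Their evidence for trainability is experimental, and their treatment of initialization is largely qualitative.

Other work on training has concentrated on single updates or shallow models. Blusseau (2024) analyzes back-propagation through Bouligand derivatives and expects long stacks of morphological layers to be hard to train. Enaieh and Fercoq (2026) combine sparse subgradient steps with a data-dependent initialization. Fotopoulos and Maragos (2026) replace the gradient by a correlation-based update. To our knowledge, no guarantee of convergence or generalization from a random initialization was known for any deep morphological network.

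For ordinary networks, such guarantees come from the neural tangent kernel (Jacot et al., 2018), whose behavior at large depth is well studied (Hayou et al., 2019; Terjék and González-Sánchez, 2025). That theory rests on averaging over the many inputs of a neuron. The gradient of an MPM unit passes through at most two inputs at any width, so the theory does not apply. We show that depth can supply the missing averaging.

**Contributions.**

- We give an initialization under which a deep MPM network has a Gaussian output and a deterministic tangent kernel. Width polynomial in the depth suffices, uniformly in the input dimension.
- We show that both limits coincide with those of a deep ReLU network.
- We prove that gradient descent on all morphological weights converges globally, to the same random function as for the ReLU network.
- We obtain polynomial bounds on size, samples and steps when the output gain is large.
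- We prove an exponential lower bound for min-max-plus networks in the same regime, which gives a precise meaning to "uninformative gradients".

We borrow several ideas. The solvability of random max-plus recursions with exponential tails appears in Brunet and Derrida (2004). Proving a central limit theorem by contraction in a Fourier metric is classical; see Goudon et al. (2002). The large-gain model is the lazy training of Chizat et al. (2019).

## 2 Prerequisites

**Morphological networks.** An MPM network of depth $L$ has $N$ units in each hidden layer and one output $z=z^{(L)}_1$, where

$$
z^{(l)}_i=\alpha^{(l)}_i\Big[\Big(w^{(l)}_{i0}\vee\max_j\big(z^{(l-1)}_j+w^{(l)}_{ij}\big)\Big)+\Big(m^{(l)}_{i0}\wedge\min_j\big(z^{(l-1)}_j+w^{(l)}_{ij}\big)\Big)\Big].
$$

A min-max-plus network with multiplier $M$ applies alternating min-plus and max-plus layers, without biases, to $(Mx,-Mx)$. In both cases $\theta$ collects all additive weights and biases, and $\nabla$ is the gradient in $\theta$.

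We call each maximum or minimum a *half*, and its arguments *candidates*. The *score* of a candidate is its value in a maximum and minus its value in a minimum. The *winner* has the top score, and the *gap* is its lead over the runner-up. Back-propagation follows the winners, with ties broken arbitrarily.

**Kernel descent.** Given data $(x_a,y_a)_{a\le n}$ and a kernel $\Theta$, kernel descent is the iteration

$$
u_{t+1}(x)=u_t(x)-\frac1n\sum_a\Theta(x,x_a)\big(u_t(x_a)-y_a\big).\tag{1}
$$

We write $\lambda$ for the least eigenvalue of $(\Theta(x_a,x_b)/n)_{a,b}$. For residual vectors, $\|e\|^2=n^{-1}\sum_ae(a)^2$.

**ReLU networks.** Consider a bias-free ReLU network with $L$ layers of standard Gaussian weights, and factors $\sqrt{2/N}$ in layers $2,\dots,L$. For unit inputs at angle $\phi_1$, define

$$
\cos\phi_{l+1}=\frac{\sin\phi_l+(\pi-\phi_l)\cos\phi_l}{\pi},\qquad
K_L=\sum_{l=1}^L\cos\phi_l\prod_{j=l}^{L-1}\Big(1-\frac{\phi_j}{\pi}\Big).\tag{2}
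$$

As $N\to\infty$, the output is a centered Gaussian process with covariance $\cos\phi_L$, and gradient descent becomes kernel descent with $K_L$ times the step size (Jacot et al., 2018; Lee et al., 2019; Arora et al., 2019). We use this only for comparison.

Throughout, $c,C>0$ are constants that may change from line to line. They are absolute unless stated otherwise. The Laplace law has density $e^{-|w|}/2$.

## 3 Training deep morphological networks

We first treat min-max-plus networks and then turn to MPM networks. All proofs are in the appendices.

**Min-max-plus networks.** Here the gradient at an input is the indicator of one path. In a wide random network, two paths that separate do not meet again. The tangent kernel then carries no more information than a single decision tree drawn without seeing the data.

**Theorem 1.** *Fix $d,L,M$, and consider a min-max-plus network with independent Laplace weights. Let $x$ be uniform on $\{\pm1\}^d$ and $v$ uniform on the unit sphere. With probability tending to one as $N\to\infty$, for all $n$ and all $x_1,\dots,x_n\in\{\pm1\}^d$,*

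$$
\mathbb E_v\inf_{c_1,\dots,c_n}\mathbb E_x\Big(\langle v,x\rangle-\sum_ac_a\langle\nabla z(x_a),\nabla z(x)\rangle\Big)^2\ \ge\ 1-\frac{2\log(nL+1)}d .
$$

The zero predictor has error $1$. Linearized training therefore cannot halve this error unless $nL+1\ge e^{d/4}$.

**An initialization for MPM networks.** From now on, inputs lie in $[-1,1]^d$ and $\alpha=1/\sqrt2$.

**Definition (critical initialization).** The entries of $\theta_0$ are independent Laplace variables. The scalings are $\alpha^{(l)}_i=\alpha s^{(l)}_i$, with independent uniform signs $s^{(l)}_i$, and are never trained. The input layer is $z^{(0)}=x/L$.

By homogeneity, one may instead leave the input unscaled and draw the weights at scale $L$. The value of $\alpha$ is chosen so that $2\alpha^2=1$: adding two independent perturbations and rescaling then preserves their variance.

The first layer determines a geometry on the inputs. For independent Laplace variables, put $U=(w_0\vee\max_{j\le d}w_j)+(m_0\wedge\min_{j\le d}w_j)$. Let $J,J'$ be the two winners. A bias has index $0$, and the $0$-th coordinate of every input is taken to be zero. Define

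$$
\|x\|_*^2=\frac{\mathbb E\big[\cosh(\alpha U)\,(x_J+x_{J'})^2\big]}{2\,\mathbb E\cosh(\alpha U)} .
$$

This is an inner-product norm, equivalent to $\|x\|_2/\sqrt d$ up to absolute constants (Lemma B.1). Set

$$
r(x,x')=\frac{\|x-x'\|_*}{3\sqrt\pi},\qquad q=\frac1{1+r},\qquad
\Theta(x,x')=\frac{1+q+q^2+q^3}{4}.\tag{3}
$$

Let $\mathcal G$ be the centered Gaussian field with $\mathcal G(0)=0$ and $\mathbb E(\mathcal G(x)-\mathcal G(x'))^2=(1-q)^2$. Finally, let

$$
f_\theta(x)=\gamma_0\big(z(x;\theta)-z(0;\theta_0)\big),\qquad \gamma_0=\frac{L}{3\sqrt\pi}.\tag{4}
$$

Thus $f_\theta$ is the MPM network with a fixed output scale and a constant output offset.

**Theorem 2.** *Use the critical initialization with $L\ge C$ and $N\ge L^C$. For any inputs $x,x'$, with probability at least $1-L^{-c}$,*

$$
\big|L^{-1}\langle\nabla z(x;\theta_0),\nabla z(x';\theta_0)\rangle-\Theta(x,x')\big|\le L^{-c}.
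$$

*Moreover, on any $k$ fixed inputs, $f_{\theta_0}$ converges in law to $\mathcal G$ as $L\to\infty$ with $N\ge L^{C(k)}$.*

**Comparison with ReLU networks.** Choose a matrix $A$ with $\|A(x-x')\|_2=r(x,x')$. Feed the ReLU network the unit vector in the direction $(1,3\pi Ax/L)$, and call its output $h(x)$.

**Proposition 3.** *At infinite width, as $L\to\infty$, we have $K_L/L\to\Theta$, and $\frac L{3\pi}(h(x)-h(0))$ converges to $\mathcal G$ in finite-dimensional law.*

One choice of input scale matches both objects at all distances. In both architectures, the rescaled distance $\rho$ between two signals obeys $\rho'=-\rho^2$ along the depth, while their gradients decorrelate at rate $3\rho$.

**Training.** We train a model with output gain $\gamma$ by full-batch gradient descent on $\frac12\|e\|^2$, where $e$ is the residual vector. The step size is $1/(\gamma^2L)$ in every layer.

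**Theorem 4.** *Fix distinct training inputs, arbitrary labels, and finitely many test inputs. Train (4) from the critical initialization, and let $N\to\infty$ and then $L\to\infty$. Then $\lambda>0$, and with probability tending to one,*

$$
\|e_t\|\le(1-\lambda/2)^t\|e_0\|\qquad\text{for all }t .
$$

*The predictions on the training and test inputs converge in law, uniformly in $t$, to kernel descent (1) with kernel (3) and $u_0=\mathcal G$.*

By Proposition 3, this is also the limit of the ReLU network, trained with gain $L/(3\pi)$ and with its initial value at $0$ subtracted.

**Networks of polynomial size.** To obtain polynomial bounds, we subtract a frozen copy of the network and increase the gain:

$$
F_\theta(x)=\gamma\big(z(x;\theta)-z(x;\theta_0)\big),\qquad\gamma\ge N^2.\tag{5}
$$

**Theorem 5.** *Let $|y_a|\le B$, where $B\ge1$, and let $T\ge1$ and $0<\delta<1$. Suppose $L\ge(2nBT/\delta)^C$ and $N\ge L^C$. Train (5) from the critical initialization, and let $u_t$ solve (1) with $u_0=0$. For each test input $x$, with probability at least $1-\delta$:*

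1. *$|F_{\theta_t}(x)-u_t(x)|\le\delta$ for all $t\le T$.*
2. *If $\lambda\ge1/T$, the same bound holds for all $t$, and $\|e_t\|\le(1-\lambda/2)^t\|e_0\|$.*

*If $r(x_a,x_b)\ge r_0$ for all $a\ne b$, then $\lambda\ge cr_0/(n\sqrt{\log2n})$.*

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$ on $[-1,1]^d$.

**Corollary 6.** *Let $0<\delta<1$ and $B\ge1$. Suppose $\sup|f^*-h|\le\delta^2$ for some $h\in\mathcal H$ with $\|h\|_{\mathcal H}\le B$. Draw training inputs and a test input $x$ independently from any one distribution, and label them by $f^*$. There are $n,t,L,N\le(2B/\delta)^C$ for which*

$$
\Pr\big(|F_{\theta_t}(x)-f^*(x)|>\delta\big)\le C\delta^2 .
$$

*Every continuous $f^*$ satisfies the hypothesis for some $B$. For $f^*(x)=\langle v,x\rangle$ with $\|v\|_2=1$, one can take $B\le(2d/\delta)^C$.*

Universal approximation by MPM networks is therefore attained by gradient descent. If (5) is formed from a min-max-plus network instead, each iterate tends, as $\gamma\to\infty$, to a function of the form in Theorem 1. The two architectures are thus exponentially separated as learners in this regime.

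**Scope.** These results concern the kernel regime, and they do not compare feature learning in the architectures. Theorem 4 takes the width to infinity first. Polynomial width is proved at initialization and for the model (5). The proofs use Laplace weights, and the exponents are not optimized.

## 4 Conclusion

Sparse local gradients do not prevent a deep morphological network from being trained. Adding a maximum to a minimum, with scalings $\pm1/\sqrt2$, produces a central limit theorem along the depth. In the resulting limit, the function learned by gradient descent has the same law for morphological layers as for ReLU layers. It remains open whether Theorem 4 holds at polynomial width, and whether the equivalence extends to feature learning.

## Organization of the appendix

- Appendix A shows that wide random morphological networks are locally trees, and proves Theorem 1.
- Appendix B proves Theorem 2.
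- Appendix C proves Proposition 3 and the properties of $\Theta$ that we need.
- Appendix D proves Theorems 4 and 5 and Corollary 6.

## A Wide networks are locally trees

Fix an input and a margin $R$. A *contender* is a candidate whose score is within $R$ of the top score of its half. A path of contenders records the half it uses at each step.

**Lemma A.1.** *Fix the depth, and consider either architecture with independent Laplace weights. In each layer above the first, write the scores of the edges of a half, up to a deterministic constant common to the layer, as $y_j$ plus a Laplace variable. For an MPM network, take $y_j=\pm z_j$. Suppose that, with probability tending to one, every such half satisfies*

$$
N^{-1}\sum_je^{y_j}\ge c',\qquad N^{-1}\sum_je^{1.1y_j}\le C',\tag{6}
$$

*with $c',C'$ independent of $N$. Then, with probability tending to one, no hidden unit is reached from the output by two different paths of contenders.*

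*Proof.* Call a pair $(j,j')$ of units in one layer *bad* if $j=j'$, or if two different contender paths starting in $\{j,j'\}$ end at the same hidden unit. We show by induction that two fixed distinct units are bad with probability $o(1)$. By exchangeability, the fraction $b$ of bad pairs then tends to zero in probability. In the first layer only diagonal pairs are bad.

Condition on the layers up to one satisfying (6), and take distinct units $i,i'$ in the next layer. Fix $T$. Call an edge *high* if its score, without the deterministic constant, exceeds $\log N-T-R$.

By (6), $\max_jy_j\le0.92\log N$ for large $N$. Hence a given half has an edge with score above $\log N-T$, except with probability $\exp(-c'e^T/2)$. When this holds for all halves of $i$ and $i'$, all their contender edges are high. No edge is high in both halves. So if $(i,i')$ is bad, two distinct high edges into $\{i,i'\}$ come from a bad pair.

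Distinct edges have independent weights, and an edge from $j$ is high with probability at most $e^{T+R+y_j}/N$. By Hölder's inequality and (6), the expected number of such pairs of edges is $O(e^{2T+2R}b^{1/11})$. Let $N\to\infty$ and then $T\to\infty$. For the last layer, add a dummy second output. ∎

**Proof of Theorem 1.** We check (6) at the input $0$. Up to signs, each layer applies the map $y\mapsto-\max_j(y_j+w_j)$. After the first layer the values are independent, identically distributed, and satisfy $\Pr(y>t)\le e^{-2t}$ for $t\ge0$. So (6) follows from the law of large numbers.

Given a layer satisfying (6), put $y'=\log N-\max_j(y_j+w_j)$. For $0\le t\le0.05\log N$,

$$
\Pr(y'<-t)\le C'e^{-t},\qquad\Pr(y'>t)\le\exp(-c'e^t/2),
$$

after enlarging $C'$ if necessary. With high probability no unit exceeds $0.05\log N$. Chebyshev's inequality for the truncated variables then gives (6) in the next layer, with new constants.

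On $\{\pm1\}^d$, every unit is within $M$ of its value at $0$. All winners are therefore contenders at $0$ with margin $2M$. Almost surely there are no ties, and $\nabla z(x)$ is the indicator of the path of winners. By Lemma A.1, two such paths share only an initial segment.

Consequently the vector $(\langle\nabla z(x_a),\nabla z(x)\rangle)_{a\le n}$ is determined by the last edge, if any, that the path of $x$ shares with the training paths. This divides the cube into at most $nL+1$ cells, independently of $v$.

Suppose a cell has probability $p$ and mean $\bar x$. Jensen's inequality gives $e^{\|\bar x\|_2^2}\le p^{-1}\mathbb E e^{\langle\bar x,x\rangle}\le p^{-1}e^{\|\bar x\|_2^2/2}$, so $\|\bar x\|_2^2\le2\log(1/p)$. The best predictor that is constant on cells has error $1-\sum p\langle v,\bar x\rangle^2$. Its average over $v$ is at least

$$
1-\frac2d\sum p\log\frac1p\ \ge\ 1-\frac2d\log(nL+1).\qquad\blacksquare
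$$

## B The MPM network at initialization

The proof has three parts. The leading scores of a half form nearly a Poisson process. If no winner changed from one input to another, a layer would act on perturbations by $X\mapsto\alpha(X-X')$, which drives their law to a Gaussian. Winners do change, with probability of order $1/L$, and this gives a differential equation for the covariance.

Put $\varepsilon=1/L$ and fix inputs $x_1,\dots,x_k$. In this appendix constants may depend on $k$, but not on $d$ or the inputs. We take $L$ large and $N\ge L^C$.

**Lemma B.1.** *(i) Given the earlier layers, the gap of a half at a fixed input is at most $\eta$ with probability at most $\eta$. (ii) $\mathbb Ee^{0.95|U|}\le C$. (iii) $c\|x\|_2^2/d\le\|x\|_*^2\le2\|x\|_2^2/d$.*

*Proof.* (i) The Laplace density is at most its upper tail, so $\Pr(t<w\le t+\eta)\le\eta\Pr(w>t)$. Apply this to each candidate given the others, and sum.

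(ii) Write $U=P-P'$, where each of $P,P'$ is a maximum of $d+1$ Laplace variables minus $\log(d+1)$. For $t\ge0$ we have $\Pr(P>t)\le e^{-t}$. The probability $\Pr(P<-t)$ is at most $\exp(-e^t/2)$ for $t\le\log(d+1)$, and equals $((d+1)e^{-t}/2)^{d+1}$ beyond that point. For $d\ge60$, Hölder's inequality with exponents $30/29$ and $30$ now bounds $\mathbb Ee^{0.95U}$. For $d<60$, use $U\le(w_0\vee\max_jw_j)+m_0$, a sum of independent terms. Finally, $U$ is symmetric.

(iii) Condition on $U$ and on which winners are biases. Each remaining winner is uniform, which gives the upper bound. If exactly one winner is a bias, the conditional mean of $(x_J+x_{J'})^2$ is $\|x\|_2^2/d$. If neither is and $d\ge3$, then $(J,J')$ is a uniform distinct pair, and the mean is at least $\frac2d(1-\frac1{d-1})\|x\|_2^2\ge\|x\|_2^2/d$. These cases together have probability at least $c$ for every $d$. Now use $\cosh\ge1$ and (ii). ∎

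**Marks.** Let $\xi$ be an independent standard Gaussian vector indexed by the parameters. Give unit $i$ the value $z_i=z_i(x_1)$ and the *mark* $X_i=(D_i,H_i)\in\mathbb R^{2k}$, where

$$
D_i(a)=L\big(z_i(x_a)-z_i(x_1)\big),\qquad H_i(a)=\sqrt\varepsilon\,\langle\nabla z_i(x_a),\xi\rangle .
$$

Marks are computed in a forward pass. Given the earlier layers, including their signs and coordinates of $\xi$, the units of a layer are independent and identically distributed. For a hidden layer define

$$
Z^\pm=\frac1N\sum_ie^{\pm z_i},\qquad Q^\pm=\frac1{NZ^\pm}\sum_ie^{\pm z_i}\delta_{\pm X_i}.
$$

**Transforms.** Write $|X|$ for the sup norm of a mark, and $|\zeta|$ for the $\ell_1$ norm of $\zeta\in\mathbb C^{2k}$. For a constant $\kappa\le1$ chosen below, put

$$
S=\{\zeta:|\mathrm{Re}\,\zeta|\le\kappa\},\qquad \|\Phi\|=\sup_{S}\frac{|\Phi(\zeta)|}{1+|\zeta|^3}.
$$

For a law $Q$ with mean $\mu$ and covariance $\Sigma$, put

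$$
\Phi_Q(\zeta)=\int e^{\zeta\cdot X}dQ,\quad\varphi_Q=e^{-\zeta\cdot\mu}\Phi_Q,\quad\chi_Q=e^{\zeta^\top\Sigma\zeta/2},\quad
\Delta(Q)=\sup_{S\setminus\{0\}}\frac{|\varphi_Q-\chi_Q|}{|\zeta|^3}.
$$

Note that $|\Phi_Q(\zeta)|\le\Phi_Q(\mathrm{Re}\,\zeta)$ and $\int e^{\kappa|X|}dQ\le4k\sup_S|\Phi_Q|$. Let $\mathsf TQ$ be the law of $\alpha(X-X')$ for independent $X,X'\sim Q$.

**Lemma B.2.** *(i) If $|\Phi_Q|\le2$ on $S$ and $\|\Phi_Q-\Phi_{Q'}\|\le\eta\le1$, then the means, the covariances and the values of $\Delta$ for $Q$ and $Q'$ differ by $O(\eta)$. (ii) If $|\varphi_Q|,|\chi_Q|\le1.1$ on $S$, then $\Delta(\mathsf TQ)\le0.8\,\Delta(Q)$.*

*Proof.* (i) Cauchy's estimates on $|\zeta|\le\kappa$ handle the moments. It follows that $(\varphi_Q-\chi_Q)-(\varphi_{Q'}-\chi_{Q'})$ is $O(\eta(1+|\zeta|^3))$ on $S$. This function is analytic and has no Taylor terms of degree below three. It is therefore $O(\eta|\zeta|^3)$, by Schwarz's lemma for $|\zeta|\le\kappa$ and directly otherwise.

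(ii) We have $\varphi_{\mathsf TQ}(\zeta)=\varphi_Q(\alpha\zeta)\varphi_Q(-\alpha\zeta)$, and the same identity for $\chi$. Subtracting gives the factor $2\cdot1.1\,\alpha^3<0.8$. ∎

**An ideal half.** Fix a law $Q$ and a number $\omega>0$. Take a top candidate with *lag* $g=0$ and mark $X_0\sim Q$. Independently, take a Poisson process of candidates $(g,X)$ with intensity $\varepsilon\omega e^{\varepsilon g}dg\,Q(dX)$ on $g>0$. At input $a$, the winner maximizes $D(a)-g$. Let $Y$ be the mark whose $a$-th pair of coordinates is $(D(a)-g,H(a))$ for this winner.

Write $X_0\star_gX_1$ for the result when the only competitor is $(g,X_1)$. This makes sense for every real $g$. For independent $X_0,X_1\sim Q$, define

$$
G_QF=\mathbb E\int_0^\infty\big[F(X_0\star_gX_1)-F(X_0)\big]dg .
$$

We write $G_\Sigma$ when $Q=\mathcal N(0,\Sigma)$.

**Lemma B.3.** *Suppose $|\Phi_Q|\le2$ on $S$.*

*(i) If $|F(X)|\le Ce^{0.92\kappa|X|}$, then $G_QF=O(1)$ and*

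$$
\mathbb EF(Y)=\int F\,dQ+\varepsilon\omega\,G_QF+O\big(\varepsilon^2(\omega+\omega^2)\big).
$$

*(ii) If $F$ is a fixed quadratic form and $\Sigma$ is bounded, then $|G_QF-G_\Sigma F|\le C\|\Phi_Q-\Phi_{\mathcal N(0,\Sigma)}\|^c$.*

*Proof.* (i) Call a competitor $(g_i,X_i)$ *close* if $g_i\le T_i:=|X_0|+|X_i|$. Only close competitors affect $Y$. Also, $|Y|$ is at most the largest norm among their marks and $X_0$. The remainder

$$
F(Y)-F(X_0)-\sum_i\big[F(X_0\star_{g_i}X_i)-F(X_0)\big]
$$

vanishes unless two competitors are close. It is bounded by $C\sum_{i\ne j}(e^{0.92\kappa|X_0|}+e^{0.92\kappa|X_i|})$, summed over close competitors. Pairs of Poisson points have the product intensity, so its expectation is at most

$$
C\varepsilon^2\omega^2\,\mathbb E\Big[\big(e^{0.92\kappa|X_0|}+e^{0.92\kappa|X_1|}\big)T_1T_2e^{\varepsilon(T_1+T_2)}\Big]=O(\varepsilon^2\omega^2).
$$

The expectation of the single sum is $\varepsilon\omega G_QF$ with an extra factor $e^{\varepsilon g}$ in the integral. Since $g\le T_1$ there, removing this factor costs $O(\varepsilon^2\omega)$, and $G_QF=O(1)$.

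(ii) Let $\eta$ be the norm on the right. We may assume $\eta\le1$. On $|X_0|,|X_1|\le R$, the integral defining $G_QF$ is $O(R^3)$ and $O(R^2)$-Lipschitz in $(X_0,X_1)$. Indeed, moving the arguments by $t$ changes the winners only for a set of lags of length $O(t)$.

Cut this function off smoothly at radius $R$, and convolve it with a Gaussian of width $R^{-3}$. Under either law, each operation costs $O(1/R)$. By Fourier inversion in dimension $4k$, the two expectations of the smoothed function differ by at most $CR^{4k+3}\cdot\eta R^{3(4k+3)}$. Take $R=\eta^{-1/(16k+13)}$. ∎

**Lemma B.4.** *Fix $a,b$ and put $P=D(a)-D(b)$. Under $\mathcal N(0,\Sigma)$, let $\sigma^2=\mathbb EP^2$, $c_a=\mathbb EPH(a)$, $c_b=\mathbb EPH(b)$ and $K=\mathbb EH(a)H(b)$. Then*

$$
G_\Sigma[P^2]=-\frac{2\sigma^3}{3\sqrt\pi},\qquad
G_\Sigma[PH(a)]=-\frac{\sigma c_a}{\sqrt\pi},\qquad
G_\Sigma[H(a)H(b)]=-\frac{\sigma K+c_ac_b/\sigma}{\sqrt\pi}.
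$$

*All three are zero if $\sigma=0$.*

*Proof.* Each of these forms $F$ is invariant under a common shift of the coordinates of $D$. Up to such a shift, $X_1\star_gX_0=X_0\star_{-g}X_1$ for almost every $g$. Exchanging $X_0$ and $X_1$ therefore gives

$$
2G_\Sigma F=\mathbb E\int_{\mathbb R}\big[F(X_0\star_gX_1)-F(X_0)1_{g>0}-F(X_1)1_{g<0}\big]dg .
$$

Let $I$ be the interval between $D_1(a)-D_0(a)$ and $D_1(b)-D_0(b)$. Moving the threshold in the indicators from $0$ to the midpoint of $I$ adds a homogeneous cubic in $(X_0,X_1)$, which has mean zero. The integrand then vanishes outside $I$, so

$$
2G_\Sigma F=\mathbb E\int_I\big[F(X_0\star_gX_1)-\tfrac12F(X_0)-\tfrac12F(X_1)\big]dg .
$$

Put $W=P_1-P_0$ and $V=H_1-H_0$. Then $|I|=|W|$. On $I$ the inputs $a$ and $b$ have different winners, and $P$ moves linearly between $P_0$ and $P_1$. The sum $X_0+X_1$ is centered and independent of $(W,V)$, so terms linear in it vanish in expectation. The three values of $G_\Sigma F$ reduce to

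$$
-\tfrac1{12}\mathbb E|W|^3,\qquad-\tfrac18\mathbb E\big[|W|\,W\,V(a)\big],\qquad-\tfrac14\mathbb E\big[|W|\,V(a)V(b)\big].
$$

Now regress $V$ on $W\sim\mathcal N(0,2\sigma^2)$, and use $\mathbb E|W|=2\sigma/\sqrt\pi$ and $\mathbb E|W|^3=8\sigma^3/\sqrt\pi$. ∎

**An ideal unit.** Given a hidden layer, replace the candidates of the two halves of a unit in the next layer by independent Poisson processes. Candidates from unit $j$ have score intensity $\frac12e^{\pm z_j-u}du$ on $\mathbb R$. They carry the mark $\pm X_j+\sqrt\varepsilon\,\xi'(0,\mathbf 1)$, with a fresh standard Gaussian $\xi'$.

The labels $j$ and the marks are then independent of the scores. The marks have law $\tilde Q^\pm$, which is $Q^\pm$ convolved with the noise. The top score is $\log(NZ^\pm/2)-\log\omega^\pm$, where $\omega^\pm$ is standard exponential. Define the lag of a candidate as $L$ times its distance from the top score. Given $\omega^\pm$, each half is an ideal half with law $\tilde Q^\pm$, and

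$$
z=\alpha s\Big(\log\frac{Z^+}{Z^-}-\log\omega^++\log\omega^-\Big),\qquad X=\alpha s\,(Y^+-Y^-).\tag{7}
$$

In the first layer, "ideal unit" means the actual unit.

Call a hidden layer *regular* if

$$
\max_i|z_i|\le0.8\log N,\quad Z^\pm\ge\tfrac12,\quad\Big|\log\frac{Z^+}{Z^-}\Big|\le1,\quad\frac1N\sum_ie^{1.1|z_i|}\le C_0,\quad\sup_S|\Phi_{Q^\pm}|\le1.1 .
$$

By (7) and Lemma B.1, $\mathbb Ee^{1.1|z|}$ has an absolute bound for ideal units whenever $|\log(Z^+/Z^-)|\le1$. We take $C_0$ to be this bound plus one. In a regular layer $e^{\pm z_j+\kappa|X_j|}\le CN$ for both signs, so

$$
\max_j|X_j|\le C\log N.\tag{8}
$$

The *record* of a unit consists of $z$, $X$, its two winners at $x_1$, and its two gaps at $x_1$ truncated at $1$. Put $\Lambda=e^{|z|+\kappa|X|}$.

**Lemma B.5.** *Condition on the layers up to a regular one, and consider the next layer.*

*(i) The ideal unit has $\mathbb E\Lambda^{1.3}\le C$. The actual and ideal records are within $N^{-c}$ in total variation.*

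*(ii) If this layer is hidden and $\Psi$ is a function of the record with $|\Psi|\le\Lambda^{1.1}$, then with probability at least $1-N^{-c}$,*

$$
\max_i|z_i|\le0.8\log N,\qquad\Big|\frac1N\sum_i\Psi_i-\mathbb E_{\rm ideal}\Psi\Big|\le N^{-c}.
$$

*Both statements also hold for the first layer.*

*Proof.* Since $1.3\alpha<0.92$, the ideal moment bound follows from (7) and Lemma B.3(i).

Put $\nu=10^{-4}$. By (8), a candidate that wins at some input has a score at $x_1$ within $\nu\log N$ of the top. Let $\mathcal E$ be the event that both top scores exceed $(1-\nu)\log N$. For the actual and the ideal unit, $\Pr(\mathcal E^c)\le2\exp(-N^\nu/4)$. On $\mathcal E$, the record is determined by the sign and the candidates with score above $0.95\log N$.

Edge $j$ produces at most one such candidate, with probability $p_j=N^{-0.95}\cosh z_j$. Above this threshold, its score densities equal the ideal intensities. Le Cam's coupling replaces each Bernoulli count by a Poisson count of the same mean, at total cost

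$$
\sum_jp_j^2\le N^{-1.9}\cdot N^{0.8}\cdot CN=CN^{-0.1}.
$$

A bias exceeds the threshold with probability at most $N^{-0.95}$. This proves (i).

For (ii) we need a moment bound for the actual unit. To a candidate with score $\log N+t$ and mark $X$, assign

$$
\psi=e^{0.92(|t|+\kappa|X|)}\,1_{t\ge-2\nu\log N}.
$$

In each half, consider the candidate with the largest mark among those that win at some input. This shows that $\Lambda^{1.3}1_{\mathcal E}\le N^{2\nu}\sum\psi\psi'$, summed over pairs with one candidate from each half.

A pair using the same edge twice contributes zero. In every other pair the two factors are independent. In each half, regularity gives

$$
\mathbb E\sum\psi\le C\int_{-2\nu\log N}^\infty e^{0.92|t|-t}dt\le CN^{4\nu}.
$$

Hence $\mathbb E\Lambda^{1.3}1_{\mathcal E}\le CN^{10\nu}$.

Since $0.8\cdot1.3>1+10\nu$, Markov's inequality and a union bound give the claim on $\max_i|z_i|$. Hölder's inequality and the coupling give

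$$
\big|\mathbb E\Psi1_{\mathcal E}-\mathbb E_{\rm ideal}\Psi\big|\le C(N^{10\nu})^{11/13}(N^{-0.1})^{2/13}\le N^{-c}.
$$

The von Bahr–Esseen inequality states that $\mathbb E|\sum V_i|^p\le2\sum\mathbb E|V_i|^p$ for independent centered real variables and $1\le p\le2$. Apply it with $p=13/11$ to the centered real and imaginary parts of $\Psi_i1_{\mathcal E_i}$. The $p$-th moment of the deviation of the average is at most $CN^{10\nu-2/11}$, which proves (ii).

In the first layer, $|D|\le3$, and given the weights each $H(a)$ is Gaussian with variance at most $2\varepsilon$. Lemma B.1 gives $\mathbb E\Lambda^{1.3}\le C$, and the same concentration argument applies. ∎

**Proof of Theorem 2.** For $l<L$, let $\bar Q_l$ be the law of the ideal mark in layer $l$, given the earlier layers, under the weight $e^z/\mathbb Ee^z$. Because the sign $s$ is uniform, it is also the law of $-X$ under the weight $e^{-z}/\mathbb Ee^{-z}$, and $\mathbb Ee^z=\mathbb Ee^{-z}\ge1$. Let $\bar Q_L$ be the unweighted ideal law of the output mark. Write $\mu_l,\Sigma_l,\Delta_l$ for the mean, the covariance and the value of $\Delta$ of $\bar Q_l$.

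*Step 1: the first layer.* By Lemma B.1(i), except with probability $O(\varepsilon)$, the winners at all inputs equal the winners $J,J'$ at the input $0$. In that case $D(a)-D(b)=\alpha s(y_J+y_{J'})$, where $y=x_a-x_b$. Also $z=\alpha sU+O(\varepsilon)$.

Negating all weights and exchanging the two biases shows that $\mathbb E[\sinh(\alpha U)(y_J+y_{J'})]=0$. Using Hölder's inequality on the exceptional event, we obtain, in the notation of Lemma B.4,

$$
\mu_1=O(\varepsilon^c),\qquad\sigma^2=\|x_a-x_b\|_*^2+O(\varepsilon^c),\qquad c_a,c_b,K=O(\varepsilon^c).\tag{9}
$$

Taylor's theorem gives $\Delta_1\le C_1$, with $C_1$ independent of $\kappa\le1$. Now fix $\kappa$ so that

$$
e^\kappa\big(e^{9\kappa^2/2}+(C_1+1)\kappa^3\big)\le1.05 .
$$

We shall maintain the bounds

$$
|\mu_l|\le1,\qquad\max_{i,j}|(\Sigma_l)_{ij}|\le9,\qquad\Delta_l\le C_1+1.\tag{10}
$$

They imply that $\Phi$, $\varphi$ and $\chi$ for $\bar Q_l$ are bounded by $1.05$ on $S$.

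*Step 2: sampling a layer.* Suppose the layers before $l$ are regular and (10) holds at $l<L$. Apply Lemma B.5(ii) to $e^{\pm z}$, $e^{1.1|z|}$, $\Lambda^{1.1}$ and $e^{\pm(z+\zeta\cdot X)}$. Here $\zeta$ ranges over an $\varepsilon^3$-net of $S\cap\{|\zeta|\le L\}$, which has $L^{O(1)}$ points.

The bound $|X|\Lambda\le C\Lambda^{1.1}$ controls the transforms between net points. For $|\zeta|>L$, the denominator in $\|\cdot\|$ makes the error $O(\varepsilon^3)$. Thus, except with probability $N^{-c}$, layer $l$ is regular and

$$
\|\Phi_{Q^\pm}-\Phi_{\bar Q_l}\|\le\varepsilon^2 .\tag{11}
$$

*Step 3: the next ideal law.* By (7), the weight $e^z$ factors over the two halves once $s$ is given. The halves therefore stay independent, and the law of each $Y^\pm$ given $\omega^\pm$ is unchanged. We can write $X=\alpha(Y-Y')$, where the corresponding variables $\omega$ have the laws $\mathrm{Gamma}(1-\alpha)$ and $\mathrm{Gamma}(1+\alpha)$. Their means average to $1$. This also holds for the unweighted output, where both means are $1$.

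Apply Lemma B.3(i) to $e^{\pm\alpha\zeta\cdot X}$. The noise changes a transform by $O(\varepsilon|\zeta|^2)$, so (11) gives $\|\Phi_{\bar Q_{l+1}}-\Phi_{\mathsf T\bar Q_l}\|=O(\varepsilon)$. By Lemma B.2,

$$
\mu_{l+1}=O(\varepsilon),\qquad\Delta_{l+1}\le0.8\,\Delta_l+C\varepsilon .\tag{12}
$$

These bounds, applied in the earlier layers, give $\|\Phi_{\tilde Q^\pm}-\Phi_{\mathcal N(0,\Sigma_l)}\|\le C(0.8^l+\varepsilon)$.

Next apply Lemma B.3 to linear and quadratic forms. Given $s$, the covariance of $X$ is the average of those of $Y$ and $Y'$, and its mean is $O(\varepsilon)$. Write $\Sigma[F]$ for the mean of a quadratic form $F$ under $\mathcal N(0,\Sigma)$. We obtain

$$
\Sigma_{l+1}[F]=\Sigma_l[F]+\varepsilon F(0,\mathbf 1)+\varepsilon\,G_{\Sigma_l}F+O\big(\varepsilon(0.8^l+\varepsilon)^c\big).\tag{13}
$$

The errors in (13) sum to $O(\varepsilon^c)$ over all layers.

*Step 4: solving the recursion.* Use Lemma B.4 in (13), and put $\rho=\sigma/(3\sqrt\pi)$. The update $v\mapsto v-\frac{2\varepsilon}{3\sqrt\pi}v^{3/2}$ for $v=\sigma^2$ is $1$-Lipschitz on the relevant bounded interval, so errors only add. By (9), $\rho$ in layer $l$ is within $O(\varepsilon^c)$ of the value at $t=l/L$ of the solution of

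$$
\rho'=-\rho^2,\quad\rho(0)=r(x_a,x_b),\qquad\text{namely}\qquad\rho(t)=\frac r{1+tr}.
$$

The recursion for $c_a$ multiplies it by $1-3\varepsilon\rho$, so $c_a$ stays $O(\varepsilon^c)$. Cauchy–Schwarz gives $|c_b|\le3\sigma$, hence $c_ac_b/\sigma=O(\varepsilon^c)$. Thus $K$ is within $O(\varepsilon^c)$ of the solution of $K'=1-3\rho K$ with $K(0)=0$. At $t=1$ this solution equals

$$
\int_0^1\Big(\frac{1+tr}{1+r}\Big)^3dt=\frac{(1+r)^4-1}{4r(1+r)^3}=\Theta(x_a,x_b),\tag{14}
$$

with value $1$ when $r=0$.

These estimates hold up to layer $l+1$. Since $D(1)=0$, they give $\mathrm{Var}\,D(a)\le8+o(1)$ and $\mathrm{Var}\,H(a)\le1+o(1)$. Together with (12), this restores (10) and closes the induction. As $N\ge L^C$, all hidden layers are regular except with probability $N^{-c}$.

*Step 5: the output.* By (12) and Lemma B.5(i), the characteristic functions of $D$ and $H$ at the output are within $O(L^{-c})$ of Gaussian ones, at any fixed frequency. For $D/(3\sqrt\pi)$, the increment variances are $\rho(1)^2=(1-q)^2$. Taking $x_1=0$ proves convergence to $\mathcal G$.

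For the kernel take $k=2$, and let $V_\pm=L^{-1}\|\nabla z(x_1)\pm\nabla z(x_2)\|_2^2$. Given the network, $H(1)\pm H(2)$ has law $\mathcal N(0,V_\pm)$. Hence, with $v_\pm=2\pm2\Theta(x_1,x_2)$,

$$
\mathbb Ee^{-t^2V_\pm/2}=e^{-t^2v_\pm/2}+O(L^{-c})\qquad\text{for }t=1,\sqrt2 .
$$

It follows that $\mathbb E(e^{-V_\pm/2}-e^{-v_\pm/2})^2=O(L^{-c})$. Chebyshev's inequality and polarization finish the proof. ∎

## C The limiting kernel

**Proof of Proposition 3.** Expanding (2) gives $\phi_{l+1}=\phi_l-\phi_l^2/(3\pi)+O(\phi_l^3)$, and $L\phi_1\to3\pi r$. Therefore $L\phi_{\lceil tL\rceil}/(3\pi)\to r/(1+tr)$, uniformly for $0<t\le1$. The increment variance is

$$
\Big(\frac L{3\pi}\Big)^2\,2(1-\cos\phi_L)\ \longrightarrow\ (1-q)^2 .
$$

The product in (2), started at $l=\lceil tL\rceil$, tends to $\exp\big(-\int_t^1\frac{3r}{1+ur}du\big)=\big(\frac{1+tr}{1+r}\big)^3$. Thus $K_L/L$ tends to (14). ∎

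**Lemma C.1.** *(i) If $r(x_a,x_b)\ge r_0$ for $a\ne b$, where $r_0\le1$, then $\lambda\ge cr_0/(n\sqrt{\log2n})$. (ii) $\mathcal H$ is dense in $C([-1,1]^d)$. (iii) For a unit vector $v$ and $0<\eta<1$, some $h\in\mathcal H$ satisfies $\|h\|_{\mathcal H}^2\le Cd\,\eta^{-3/2}$ and $\sup_x|h(x)-\langle v,x\rangle|\le\eta\sqrt d$.*

*Proof.* Let $\omega$ be standard exponential and $g$ an independent standard Gaussian. Let $\Pi$ be the law of $\omega^2/(2g^2)$. Since $\mathbb Ee^{-t^2/(2g^2)}=e^{-t}$ for $t\ge0$,

$$
q=\mathbb Ee^{-\omega r}=\int e^{-ur^2}\,\Pi(du).
$$

So $q$ is a mixture of Gaussian kernels. Its powers are positive semidefinite, and $\Theta\succeq q/4$.

(i) For $u\ge\log(2n)/r_0^2$, the Gaussian kernel matrix has off-diagonal entries at most $1/(2n)$, so it dominates $I/2$. This range has $\Pi$-mass at least $cr_0/\sqrt{\log2n}$.

(ii) A signed measure that annihilates $\mathcal H$ has zero energy for $\Theta$, and hence for some Gaussian kernel. Its Fourier transform then vanishes, so the measure is zero.

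(iii) Write $y=Ax$ and $\langle v,x\rangle=\langle b,y\rangle$. Lemma B.1 gives $\|y\|_2\le1$ and $\|b\|_2^2\le Cd$. Expand $e^{2u\langle y,y'\rangle}$ in a power series and keep only the linear term. This shows that $\Theta$ dominates the kernel with feature map $\sqrt{u/2}\,e^{-u\|y\|_2^2}y\in L^2(\Pi;\mathbb R^d)$.

The interval $I=[\eta/2,\eta]$ has $\Pi(I)\ge c\sqrt\eta$. Take

$$
h(x)=\frac{\langle b,y\rangle}{\Pi(I)}\int_Ie^{-u\|y\|_2^2}\,\Pi(du).
$$

Its squared norm is at most $4\|b\|_2^2/(\eta\Pi(I))$, and its error is at most $\eta|\langle v,x\rangle|$. ∎

## D Training

Let $\mathcal X$ consist of the training and test inputs. The following lemma covers both (4) and (5), and allows winners to change.

**Lemma D.1.** *Let a model $F_\theta(x)$ equal $\gamma z(x;\theta)$ plus a fixed function of $x$. Let $T\ge1$ and $\tau\le1/(2T)$. Suppose a convex set $\mathcal B\ni\theta_0$ has the following properties, for all ways of breaking ties.*

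*(a) $|L^{-1}\langle\nabla z(x;\theta),\nabla z(x';\theta')\rangle-\Theta(x,x')|\le\tau$ for $x,x'\in\mathcal X$ and $\theta,\theta'\in\mathcal B$.*

*(b) $\mathcal B$ contains $\theta_0$ plus any linear combination of gradients $\nabla z(x_a;\theta)$, $\theta\in\mathcal B$, whose coefficients have total absolute value at most $2T\|e_0\|/(\gamma L)$.*

*Let $u_t$ solve (1) from $u_0=F_{\theta_0}$. Then $|F_{\theta_t}-u_t|\le4\tau T^2\|e_0\|$ on $\mathcal X$ for $t\le T$. If $\lambda\ge1/T$, this holds for all $t$, and $\|e_t\|\le(1-\lambda/2)^t\|e_0\|$.*

*Proof.* A segment in parameter space splits into finitely many pieces, on each of which one choice of winners is valid. If $\theta_t,\theta_{t+1}\in\mathcal B$, integrating along the segment and using (a) gives

$$
F_{\theta_{t+1}}(x)=F_{\theta_t}(x)-\frac1n\sum_a\big(\Theta(x,x_a)+\tau_{t,x,a}\big)e_t(a),\qquad|\tau_{t,x,a}|\le\tau .
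$$

The eigenvalues of $(\Theta(x_a,x_b)/n)$ lie in $[\lambda,1]$, so $\|e_{t+1}\|\le(1-\lambda+\tau)\|e_t\|$. In either stated range of $t$, this gives $\sum_{s<t}\|e_s\|\le2T\|e_0\|$, provided the iterates before $t$ lie in $\mathcal B$. Property (b) then puts $\theta_t$ in $\mathcal B$. By induction, all the iterates lie there.

Put $d_t=F_{\theta_t}-u_t$. On the training set, $\|d_{t+1}\|\le(1-\lambda)\|d_t\|+\tau\|e_t\|$, so $\sum_{s<t}\|d_s\|\le2\tau T^2\|e_0\|$. At any $x\in\mathcal X$, we have $|d_t(x)|\le\sum_{s<t}(\|d_s\|+\tau\|e_s\|)$. ∎

**Proof of Theorem 4.** Lemma C.1 gives $\lambda>0$. Put $T=1/\lambda$. By Theorem 2, we can choose a constant $R$ so that $2T\|e_0\|\le R$ with limiting probability as close to one as we wish. Let $\mathcal B$ be the box in which each parameter of layer $l$ moves by at most

$$
2R\,\alpha^{L-l+1}/(\gamma_0L).
$$

A unit moves by at most $2\alpha$ times the largest change of its scores. Since $2\alpha^2=1$, induction shows that, within $\mathcal B$, each unit of layer $l$ moves by at most $2Rl\,\alpha^{L-l}/(\gamma_0L)$. Each score in layer $l$ therefore moves by at most $\eta_l/2$, where

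$$
\eta_l=4R\,\alpha^{L-l+1}/\gamma_0,\qquad\sum_l\eta_l\le CR/L .
$$

*Property (b).* Fix $x\in\mathcal X$, and use it as the input $x_1$ of Appendix B. For large $L$, every winner at any $\theta\in\mathcal B$ is an initial contender with margin $1$. Regularity implies (6), so Lemma A.1 applies.

Start from the output and follow winners according to a word in $\{\max,\min\}^j$. Unless the path has already ended at a bias, its $j$-th step selects a parameter of layer $L-j+1$ and contributes $\pm\alpha^j$ to that coordinate of the gradient. The gradient is the sum of these contributions.

By Lemma A.1, distinct words select distinct parameters, except that the two halves of a first-layer unit may share one. So the gradient coordinates in layer $l$ are at most $2\alpha^{L-l+1}$ in absolute value. This proves (b).

*Property (a).* Call a half in layer $l$ *fragile* if its initial gap at $x$ is at most $\eta_l$. Other halves keep their winners throughout $\mathcal B$. For a unit $i$ of layer $l$, let $b_i$ be the fraction of the $2^l$ words whose initial path from $i$ meets a fragile half. Let $b$ be this fraction for the output. At most $2^jb$ words of length $j$ change their contribution, so

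$$
\sup_{\theta\in\mathcal B}\|\nabla z(x;\theta)-\nabla z(x;\theta_0)\|_2^2\le C\sum_{j=1}^L2^jb\,\alpha^{2j}=CbL.\tag{15}
$$

It remains to show that $b$ is small. If unit $i$ has winners $J^\pm$, and we set $b_0=0$ for a bias, then

$$
b_i\le\tfrac12\sum_\pm\big(b_{J^\pm}+1[\text{half}\pm\text{ is fragile}]\big).
$$

Let $\beta_l$ be the larger of the two averages $\sum_ie^{\pm z_i}b_i/(NZ^\pm)$ in layer $l$. Lemmas B.1 and B.5 and Hölder's inequality give $\beta_1\le C\eta_1^c+O(N^{-c})$ with high probability.

In an ideal half, the winner is $j$ with probability proportional to $e^{\pm z_j}$, independently of $\omega$. Given $\omega$, the gap is at most $\eta\le1$ with probability at most $\omega(e^\eta-1)\le2\omega\eta$. The two weighted means of $\omega$ average to $1$, as in Step 3 above. Lemma B.5, applied to $\Psi_i=e^{\pm z_i}b_i$, therefore gives

$$
\beta_{l+1}\le\beta_l+2\eta_{l+1}+O(N^{-c})
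$$

with probability $1-O(N^{-c})$. The same bound holds for the conditional mean of $b$ at the output. Hence $\limsup_{N\to\infty}\mathbb Eb\le C(R/L)^c$ for large $L$.

By (15) and Theorem 2, property (a) holds for every fixed $\tau>0$ with probability tending to one. Now apply Lemma D.1. Since $\lambda>0$, the solution of (1) on $\mathcal X$ is a Lipschitz function of $u_0$, uniformly in $t$. Convergence in law follows from $f_{\theta_0}\Rightarrow\mathcal G$. ∎

**Proof of Theorem 5.** With probability at least $1-Cn^2L^{-c}$, the following hold on $\mathcal X$ at initialization.

1. All entries of the normalized tangent kernel are within $\tau=L^{-c}$ of $\Theta$. This is Theorem 2.
2. All gaps exceed $1/(NL^3)$. This is Lemma B.1(i), with a union bound over at most $2NL(n+1)$ gaps.
3. Every hidden unit has gradient norm at most $2C\sqrt L\log N$, with $C$ from (8). Indeed, if one does not, then given the network its Gaussian mark $H$ violates (8) with probability at least $1/2$. For each input, (8) fails with probability at most $N^{-c}$.

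Let $\mathcal B$ be the Euclidean ball of radius $c/(NL^{7/2}\log N)$ around $\theta_0$. No winner on $\mathcal X$ changes in $\mathcal B$, by induction on the layer. If the earlier winners are unchanged, the scores in the next layer are affine in $\theta$. By item 3, they move by less than half the bound in item 2.

The gradients on $\mathcal X$ are thus constant in $\mathcal B$, and property (a) of Lemma D.1 follows from item 1. The output gradients have norm at most $2\sqrt L$. Each combination in property (b) therefore has norm at most $4TB/(N^2\sqrt L)$, which is below the radius.

The assumed lower bound on $L$ makes $\tau\le1/(2T)$, $4\tau T^2B\le\delta$ and $Cn^2L^{-c}\le\delta$. Lemma D.1 proves both claims. The eigenvalue bound is Lemma C.1(i), since $r\le1$ on the cube. ∎

**Proof of Corollary 6.** Iteration (1) is gradient descent in $\mathcal H$, with step one, on the convex $1$-smooth function $\mathcal L(u)=\frac1{2n}\sum_a(u(x_a)-y_a)^2$. Thus $\mathcal L(u_s)$ is nonincreasing, and

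$$
2\big(\mathcal L(u_{s+1})-\mathcal L(h)\big)\le\|u_s-h\|_{\mathcal H}^2-\|u_{s+1}-h\|_{\mathcal H}^2 .
$$

Sum over $s<t=\lceil B^2\delta^{-4}\rceil$ and use $2\mathcal L(h)\le\delta^4$. This gives $\|u_t-h\|_{\mathcal H}\le2B$ and $\mathcal L(u_t)\le\delta^4$. In particular, the empirical mean of $(u_t-h)^2$ is at most $6\delta^4$.

Since $\Theta(x,x)=1$, the ball of radius $2B$ in $\mathcal H$ is uniformly bounded by $2B$ and has Rademacher complexity $O(B/\sqrt n)$. By symmetrization and contraction, the expected largest difference between population and empirical mean squares on this ball is $O(B^2/\sqrt n)$ (Bartlett and Mendelson, 2002).

With $n=\lceil B^4\delta^{-8}\rceil$, we obtain $\mathbb E(u_t(x)-f^*(x))^2\le C\delta^4$. Hence $|u_t(x)-f^*(x)|\le\delta/2$, except with probability $C\delta^2$. Apply Theorem 5 with horizon $t$, label bound $2B$ and accuracy $\delta^2/2$. The last two assertions are Lemma C.1(ii), and Lemma C.1(iii) with $\eta=\delta^2/\sqrt d$. ∎
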